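# Partitioning diversity at every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ways of splitting the diversity of a metacommunity into an average diversity of its $N$ subcommunities (alpha) and a factor between $1$ and $N$ (beta). The diversity measure is assumed to be symmetric, absence-invariant and normalized, and to obey the replication principle. The average is assumed to be increasing, homogeneous, and dependent only on the size-weighted distribution of subcommunity diversities. We prove that the average must be the power mean of order $1/q-1$, for some $q\in[0,\infty]$. If also beta equals $N$ for isolated subcommunities of equal size and equal diversity, then the diversity measure must be the Hill number of order $q$, and alpha is the exponential of Arimoto's conditional entropy. Every $q$ occurs.

For each $q$ and each symmetric similarity matrix, we then construct a similarity-sensitive measure that admits this partition and has the same maximum as the Leinster–Cobbold measures. On positive semidefinite matrices, these are the only natural, multiplicative measures that are partitioned by a single average and take the standard value when all species present are equally ordinary. The Leinster–Cobbold measure of order $q$ is among them only for $q=2$.

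## Introduction

A region can be diverse because its sites are diverse, or because they differ from one another. In 1960, Whittaker [25] proposed separating the two effects by an equation
$$\text{gamma}=\text{alpha}\times\text{beta}.$$
Gamma is the diversity of the region, alpha is the average diversity of a site, and beta is now usually read as the effective number of distinct sites. Which diversity measure, and which average, should be used?

For the exponential of Shannon entropy, information theory provides an answer. For the other Hill numbers $D_q$, the question has been argued over for decades [8, 13, 14, 19, 20, 23]. Jost [14] concluded that when sites differ in size, only the Shannon case is satisfactory. Leinster's book [15] characterizes the Hill numbers axiomatically, but finds a defect in each partition that it considers for $q\neq1$. In Jost's, alpha changes when a line is drawn through a uniform site. In that of Reeve et al. [19], alpha and beta seem not to determine gamma. The book gives up the latter requirement, and leaves species similarity aside ([15], Section 8.6).

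Here we treat the diversity measure and the average as two unknowns. The main demand is that the effective number of distinct sites lies between $1$ and the actual number of sites. Under the basic conditions of Section 1, which include no continuity, modularity or multiplicativity, we prove:

- that the average is the power mean of order $1/q-1$, for some $q\in[0,\infty]$ (Theorem 1.5);
- that if beta equals $N$ for $N$ isolated sites of equal size and equal diversity, then the diversity measure is $D_q$ (Theorem 1.6);
- that if beta must equal $N$ for isolated sites of equal size even when their diversities differ, then only $q=1$ survives (Corollary 4.5).

So every Hill number of nonnegative order has exactly one partition. The mean of order $1-q$, customary in ecology, is the right one only when $q=1$.

The last two sections bring in similarity. For each $q$ and each symmetric similarity matrix, we construct a measure that can be partitioned while keeping the naturality, the chain rule and the maximum value of the Leinster–Cobbold measure (Theorem 5.4). We characterize these measures on positive semidefinite matrices (Theorem 6.1).

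The partition of $D_q$ that emerges is known in information theory. Its alpha is the exponential of Arimoto's conditional entropy [3], for which the two required inequalities are established (Fehr and Berens [10]). What is new is the converse, and the extension to similarity.

## 1. Partitions

We follow the notation of [15]. Write $\Delta_n$ for the set of probability distributions on $\{1,\dots,n\}$, $\Delta_n^\circ$ for those of full support, and $u_n$ for the uniform distribution. The composite $w\circ(p^1,\dots,p^N)$ is the concatenation $w_1p^1\oplus\dots\oplus w_Np^N$, and $w\otimes p=w\circ(p,\dots,p)$. Products, quotients and inequalities of vectors are coordinatewise.

For $t\in[-\infty,\infty]$, $w\in\Delta_n$ and $x\in[0,\infty)^n$, the power mean is $M_t(w,x)=(\sum w_ix_i^t)^{1/t}$. The sum is over $\operatorname{supp}w$, and the exceptional cases are defined as limits. We use the standard facts of [15], Section 4.2. In particular, $M_t(w,x)$ is continuous and increasing in $t$, and strictly increasing if $x$ is positive and nonconstant on $\operatorname{supp}w$. Each $M=M_t$ satisfies the **chain rule**
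$$M\bigl(w\circ(v^1,\dots,v^N),\,x^1\oplus\dots\oplus x^N\bigr)=M\bigl(w,(M(v^j,x^j))_j\bigr).\tag{1}$$
The value measures and the Hill numbers are
$$\sigma_q(w,v)=M_{1-q}(w,v/w),\qquad D_q(p)=M_{1-q}(p,1/p).$$
They are related by
$$D_q\bigl(w\circ(p^1,\dots,p^N)\bigr)=\sigma_q\bigl(w,(D_q(p^j))_j\bigr).\tag{2}$$

**Definition 1.1.** A **diversity measure** is a sequence of functions $D\colon\Delta_n\to(0,\infty)$ that is unchanged by permuting coordinates or inserting zeros, and satisfies $D(u_1)=1$ and the **replication principle** $D(u_k\otimes p)=kD(p)$.

**Definition 1.2.** An **average** is a sequence of functions $M\colon\Delta_N\times(0,\infty)^N\to(0,\infty)$ that is:

- **natural**: $M(w,x)$ depends only on the measure $\sum_jw_j\delta_{x_j}$;
- **increasing**: $x\le y$ implies $M(w,x)\le M(w,y)$;
- **homogeneous**: $M(w,cx)=cM(w,x)$ for all $c>0$.

It is **consistent** if $M(w,(c,\dots,c))=c$ for all $w$ and $c$.

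Naturality says that the order of the sites is irrelevant, as is the division of a site into parts of identical composition. Homogeneity is the replication principle for alpha.

A **metacommunity** $P=(w;p^1,\dots,p^N)$ consists of $N$ **subcommunities** $p^j\in\Delta_S$ and their relative sizes $w\in\Delta_N^\circ$. Its **pooled distribution** is $\bar p=\sum_jw_jp^j$. It is **well-mixed** if the $p^j$ are all equal. The subcommunities are **isolated** if their supports are disjoint. Given $D$ and $M$, the gamma-, alpha- and beta-diversities of $P$ are
$$G=D(\bar p),\qquad A=M\bigl(w,(D(p^j))_j\bigr),\qquad B=G/A.$$

**Definition 1.3.** A **partition** is a pair $(D,M)$, consisting of a diversity measure and an average, such that
$$1\le B\le N$$
for every $N\geq1$ and every metacommunity with $N$ subcommunities. It is **sharp** if $B=N$ whenever the subcommunities are isolated and have equal sizes and equal diversities.

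The case $N=1$ shows that the average in a partition is consistent.

**Examples 1.4.**

(i) The pair $(D_1,M_0)$ is a sharp partition, with $B$ the exponential of mutual information ([15], Section 8.3).

(ii) The usual average for $D_q$ is $M_{1-q}$ [19, 20, 23]. Take $q=2$ and two isolated subcommunities of sizes $0.9$ and $0.1$. Let the first have $100$ equally common species and the second just one. Then $G=1/0.0181$ and $A=1/0.109$, so two sites count as more than six. With $M_{-1/2}$ instead, $A=1/0.19^2$ and $B\approx1.99$.

(iii) Jost [14] replaces the sizes $w_j$ by weights proportional to $w_j^q$. Chiu, Jost and Chao [8] use $\sigma_q(w,x)/N$. The first formula fails to be natural for finite $q\ne1$, and the second fails for every $q$.

We will prove the following. Throughout, $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.5.** *Let $(D,M)$ be a partition. Then $M=M_{1/q-1}$ for a unique $q\in[0,\infty]$, and $q$ is determined by $D$.*

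We call $q$ the **order** of the partition.

**Theorem 1.6.** *Let $D$ be a diversity measure and $M$ an average. The following are equivalent:*

*(i) $(D,M)$ is a sharp partition;*

*(ii) $D=D_q$ and $M=M_{1/q-1}$ for some $q\in[0,\infty]$.*

One might hope to avoid these conclusions by relating alpha, beta and gamma through some formula other than a product. This gains nothing.

**Proposition 1.7.** *Let $D$ be a diversity measure and $M$ a consistent average. The following are equivalent:*

*(i) $(D,M)$ is a partition;*

*(ii) for each $N$, there is a real function $\beta$ on the metacommunities with $N$ subcommunities such that:*

- *$A(P)\le A(P')$ and $\beta(P)\le\beta(P')$ together imply $G(P)\le G(P')$;*
- *$\beta$ is minimal at every well-mixed metacommunity, and maximal at every metacommunity made of $N$ isolated, equally sized copies of one community.*

*Proof.* Given (i), take $\beta=B$.

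Assume (ii), and let $P$ have alpha-diversity $A$ and gamma-diversity $G$. Replacing each $p^j$ by $u_k\otimes p^j$ changes these to $kA$ and $kG$. Put $m=\lfloor kA\rfloor$, with $k$ large. Comparison with a well-mixed metacommunity of copies of $u_m$ gives $m\le kG$. Comparison with $N$ isolated, equally sized copies of $u_{m+1}$ gives $kG\le N(m+1)$. Divide by $k$ and let $k\to\infty$. ∎

For $q\ne1$ we have $1-q\ne1/q-1$. So by Theorem 1.5 and Proposition 2.3 below, no such $\beta$ exists for $(D_q,M_{1-q})$. This is a precise form of the suspicion, in Section 8.6 of [15], that gamma cannot be recovered from that alpha and a measure of beta.

## 2. A partition of every order

Here we construct two partitions of each order, which will turn out to be the extreme ones. ***For the rest of this section***, fix $q\in[0,\infty]$ and put $t=1/q-1\in[-1,\infty]$.

The first lemma is a form of Hölder's inequality familiar from Campbell's coding theorem [7].

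**Lemma 2.1.** *Let $w\in\Delta_n$, and let $v$ be positive on $\operatorname{supp}w$. Then*
$$\max_{r\in\Delta_n}M_{-t}(w,r/v)=1/\sigma_q(w,v).$$

*Proof.* We may assume that $w$ has full support. If $q=\infty$, both sides are $\max_iw_i/v_i$.

Otherwise, let $s$ be the distribution proportional to $w^qv^{1-q}$, and write $\sigma=\sigma_q(w,v)$. Then
$$M_{-t}(w,r/v)=M_{-t}(s,r/s)/\sigma.$$
For $q\ne0,1$, this follows from $w_iv_i^t=\sigma^ts_i^{1+t}$, and for $q=0,1$ it is immediate. Finally, $M_{-t}(s,r/s)\le M_1(s,r/s)=1$, with equality when $r=s$. ∎

**Lemma 2.2.** *Let $C\subseteq[0,\infty)^S$ be a compact convex set containing a positive vector, and define $E\colon\Delta_S\to(0,\infty)$ by*
$$1/E(p)=\max_{f\in C}M_{-t}(p,f).$$
*Then for every metacommunity, writing $e_j=E(p^j)$,*
$$M_t(w,e)\le E(\bar p)\le N\,M_t(w,e).$$

*Proof.* By the chain rule and naturality,
$$M_{-t}(\bar p,f)=M_{-t}\bigl(w,(M_{-t}(p^j,f))_j\bigr).$$
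For every $f\in C$, this is at most $M_{-t}(w,1/e)=1/M_t(w,e)$. That proves the first inequality.

Now let $f^j\in C$ attain the maximum for $p^j$, and put $f=\frac1N\sum_j f^j\in C$. Since $f\ge f^j/N$ for each $j$, the displayed quantity is at least $1/(NM_t(w,e))$. ∎

**Proposition 2.3.** *The pair $(D_q,M_t)$ is a sharp partition.*

*Proof.* By Lemma 2.1, taking $C=\Delta_S$ in Lemma 2.2 gives $E=D_q$. Sharpness follows from (2). ∎

**Remarks 2.4.**

(i) For $q\neq0,1,\infty$, writing $P_{ij}=w_jp^j_i$, we have
$$A=\Bigl(\sum_j\Bigl(\sum_iP_{ij}^q\Bigr)^{1/q}\Bigr)^{q/(1-q)}.$$
This is Arimoto's formula [3], and the inequalities in Proposition 2.3 can be found in [10]. For $q=0$, alpha is the richness of the richest site, as in an index of Harrison, Ross and Lawton [12].

(ii) For $q>0$, alpha and beta are independent in the sense of [15], Section 8.4: every pair $(a,b)\in[1,\infty)\times[1,N]$ occurs. Choose $p$ with $D_q(p)=a$. For $b=1$, use a well-mixed metacommunity. For $b>1$, use isolated copies of $p$ whose sizes satisfy $D_q(w)=b$.

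(iii) Merging subcommunities never increases $B$, by (1) and the inequality $A\le G$ applied to those merged. So a nested hierarchy of sites yields a factor of at least $1$ at each level.

(iv) For isolated subcommunities and $0<q<\infty$, equation (2) gives $B=D_q(\tilde w)$, where $\tilde w_j$ is proportional to $w_jD_q(p^j)^t$. When $q\ne1$, the importance of a site therefore depends on its diversity as well as its size. Corollary 4.5 shows that this is unavoidable.

Recall that $r$ **majorizes** $p$ if, for each $k$, the sum of the $k$ largest coordinates of $r$ is at least that of $p$. Equivalently, after padding with zeros, $p$ is a convex combination of permutations of $r$. Majorization is preserved by concatenation [18].

**Lemma 2.5.** *Let $D$ be a diversity measure and $M$ a consistent average, with $B\ge1$ always. If $r$ majorizes $p$ then $D(r)\le D(p)$.*

*Proof.* The distribution $p$ is obtained by pooling subcommunities that all have diversity $D(r)$. ∎

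For the second partition, arrange $p\in\Delta_n$ in decreasing order and put $\lambda_k=k(p_k-p_{k+1})$, where $p_{n+1}=0$. Then $\lambda\in\Delta_n$ and
$$p=\sum_k\lambda_ku_k,\tag{3}$$
where $u_k$ is padded with zeros. Define
$$\Lambda_q(p)=M_t\bigl(\lambda,(1,\dots,n)\bigr).$$
For example, $\Lambda_0=D_0$, $\Lambda_\infty=D_\infty$ and $\Lambda_{1/2}(p)=\sum_k(2k-1)p_k$. These quantities are Lorentz norms in disguise, and are close relatives of the guessing moments studied by Arıkan [2].

**Proposition 2.6.** *The pair $(\Lambda_q,M_t)$ is a partition.*

*Proof.* By continuity in $t$, we may assume that $t\ne-1,0,\infty$. Write $m_p(s)$ for the number of coordinates of $p$ exceeding $s$. Then
$$\Lambda_q(p)^t=\sum_kp_k\bigl(k^{1+t}-(k-1)^{1+t}\bigr)=\int_0^\infty m_p(s)^{1+t}\,ds.$$
The integral shows that $\Lambda_q$ is a diversity measure, since $m_{u_k\otimes p}(s)=k\,m_p(ks)$.

The coefficients in the sum increase with $k$ if $t>0$, and decrease if $t<0$. So $\Lambda_q^t$ is a minimum of linear functions in the first case and a maximum in the second, taken over all orderings of the coordinates. In both cases, $B\ge1$ follows.

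Put $r=w\circ(p^1,\dots,p^N)$. Since $\bar p$ majorizes $r$, Lemma 2.5 gives $\Lambda_q(\bar p)\le\Lambda_q(r)$. Also $m_r(s)=\sum_jm_{p^j}(s/w_j)$. If $t>0$, convexity of $y\mapsto y^{1+t}$ gives
$$\Lambda_q(r)^t\le N^t\sum_jw_j\Lambda_q(p^j)^t.$$
If $t<0$, concavity gives the reverse inequality. Raising to the power $1/t$ gives $B\le N$ in both cases. ∎

## 3. Characterization of alpha-diversity

In this section we prove Theorem 1.5. The strategy is to show that $M(w,x)$ is the only number satisfying a certain pair of inequalities. Those inequalities are preserved when pooling is done in stages, and this forces the chain rule. We can then use the following result.

**Theorem 3.1** (Leinster [15], Theorem 5.5.10). *A consistent average satisfying the chain rule (1) is equal to $M_t$ for some $t\in[-\infty,\infty]$.*

(The theorem in [15] assumes symmetry, absence-invariance and modularity. The first two follow from naturality, and the third from the chain rule.)

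***For the rest of this section***, let $(D,M)$ be a partition.

**Definition 3.2.** Let $w\in\Delta_N^\circ$ and $x\in(0,\infty)^N$. A number $a>0$ is a **lower constant** for $(w,x)$ if
$$D(\bar p)\ge a\min_j\frac{D(p^j)}{x_j}$$
for every metacommunity with sizes $w$. A number $b>0$ is an **upper constant** for $(w,x)$ if, for every such metacommunity,
$$D(\bar p)\le b\sum_j\frac{D(p^j)}{x_j}.$$

These notions depend on $D$ alone.

**Lemma 3.3.** *$M(w,x)$ is both a lower and an upper constant for $(w,x)$.*

*Proof.* Take a metacommunity with sizes $w$, and write $d_j=D(p^j)$. With $c=\min_jd_j/x_j$, we have
$$D(\bar p)\ge M(w,d)\ge M(w,cx)=cM(w,x).$$

For the upper bound, let $n_1,\dots,n_N$ be positive integers with common multiple $k$. Then $u_k\otimes\bar p=\sum_jw_j\,u_k\otimes p^j$. For each $j$, cut $\{1,\dots,k\}$ into $n_j$ equal blocks. This expresses $u_k\otimes p^j$ as an equal mixture of $n_j$ communities, each of diversity $kd_j/n_j$.

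We now have a metacommunity with $\sum_j n_j$ subcommunities. Its gamma-diversity is $kD(\bar p)$. By naturality and homogeneity, its alpha-diversity is $kM(w,(d_j/n_j)_j)$. Hence
$$D(\bar p)\le\Bigl(\sum_jn_j\Bigr)M\bigl(w,(d_j/n_j)_j\bigr).$$
Take $n_j=\lceil md_j/x_j\rceil$, so that $d_j/n_j\le x_j/m$. The right-hand side is then at most $\frac1m(\sum_j n_j)M(w,x)$. Let $m\to\infty$. ∎

**Lemma 3.4.** *Suppose that $a_j$ is a lower constant for $(v^j,x^j)$ for each $j$, and that $a$ is a lower constant for $(w,(a_1,\dots,a_N))$. Then $a$ is a lower constant for*
$$\bigl(w\circ(v^1,\dots,v^N),\ x^1\oplus\dots\oplus x^N\bigr).$$
*The same holds for upper constants.*

*Proof.* Take subcommunities $p^{jk}$ of sizes $w_jv^j_k$, and put $p^j=\sum_kv^j_kp^{jk}$. Then
$$D(\bar p)\ge a\min_j\frac{D(p^j)}{a_j}\ge a\min_j\min_k\frac{D(p^{jk})}{x^j_k}.$$
For upper constants, reverse the inequalities and replace minima by sums. ∎

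The key step uses the tensor power trick. The **type classes** of $\{1,\dots,N\}^n$ are its orbits under permutation of the $n$ positions. There are at most $(n+1)^N$ of them.

**Lemma 3.5.** *If $a$ is a lower constant and $b$ an upper constant for $(w,x)$, then $a\le b$.*

*Proof.* For $c>0$, the number $ca$ is a lower constant for $(w,cx)$. So by Lemma 3.4 and induction, $a^n$ is a lower constant for $(w^{\otimes n},x^{\otimes n})$. Similarly, $b^n$ is an upper constant.

Both $w^{\otimes n}$ and $x^{\otimes n}$ are constant on each type class $T$. Write $y_T$ for the value of $x^{\otimes n}$ there. Choose $c$ so large that $cy_T\ge|T|$ for all $T$, and then choose integers $m_T$ with
$$cy_T\le m_T|T|\le2cy_T.$$
Take disjoint sets of species $F_s$, one for each $s\in\{1,\dots,N\}^n$, with $|F_s|=m_T$ when $s\in T$. Put $F_T=\bigcup_{s\in T}F_s$.

We form two metacommunities with sizes $w^{\otimes n}$. In the first, the subcommunity indexed by $s\in T$ is uniform on $F_T$. In the second, it is uniform on $F_s$. Since the sizes are constant on each $T$, the two have the same pooled distribution $\bar p$.

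Apply the lower constant to the first and the upper constant to the second:
$$ca^n\le a^n\min_T\frac{m_T|T|}{y_T}\le D(\bar p)\le b^n\sum_T\frac{m_T|T|}{y_T}\le2c(n+1)^Nb^n.$$
Cancel $c$, take $n$th roots, and let $n\to\infty$. ∎

*Proof of Theorem 1.5.* By Lemmas 3.3 and 3.5, $M(w,x)$ is the unique number that is both a lower and an upper constant for $(w,x)$. In particular, $D$ determines $M$.

By Lemmas 3.3 and 3.4, the right-hand side of (1) is both a lower and an upper constant for the pair on the left-hand side. So $M$ satisfies (1) when all weights are positive. By naturality, zero weights can be deleted, so (1) holds in general. Theorem 3.1 now gives $M=M_t$ for some $t\in[-\infty,\infty]$.

Finally, regard $u_2$ as pooled from two single-species subcommunities. Lemma 3.3 gives $2\le M_t(u_2,x)(1/x_1+1/x_2)$ for all $x$; that is, $M_t(u_2,x)\ge M_{-1}(u_2,x)$. Hence $t\ge-1$, so $t=1/q-1$ for a unique $q\in[0,\infty]$. ∎

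**Remark 3.6.** The use of tensor powers to identify a functional follows Aubrun and Nechita [4] and Chapter 9 of [15]. Counting type classes is a standard device of information theory.

Two earlier axiomatic studies of conditional entropy are closest to this one. Américo, Khouzani and Malacaria [1] assume an averaging rule of quasiarithmetic form. Rubboli, Haapasalo and Tomamichel [21] classify the conditional entropies that are additive on independent pairs and monotone under conditional mixing. They do not require a conditional entropy to be an average of entropies, as we do. On the other hand, we assume neither a quasiarithmetic form nor additivity. Additivity can really fail for a partition: by Theorem 4.3 below, it fails for $\log\Lambda_{1/2}$.

## 4. Characterization of gamma-diversity

Having found the average, we turn to the diversity measure. ***For the rest of this section***, let $(D,M_t)$ be a partition of order $q$, so that $t=1/q-1$.

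**Proposition 4.1.** *We have $\Lambda_q\le D\le D_q$. Moreover, $D(p^{\otimes n})^{1/n}\to D_q(p)$ as $n\to\infty$, for every $p$.*

By Propositions 2.3 and 2.6, neither bound can be improved.

*Proof.* The lower bound is the inequality $A\le G$ for the decomposition (3).

For the upper bound, let $p\in\Delta_S^\circ$, and regard it as pooled from $S$ single-species subcommunities. Lemma 3.3 gives $D(p)\le M_t(p,1/r)=1/M_{-t}(p,r)$ for all $r\in\Delta_S^\circ$. The infimum over $r$ is $D_q(p)$, by Lemma 2.1 and continuity of $M_{-t}(p,-)$.

If the coordinates of $p$ take $m$ distinct nonzero values, then (3) has $m$ nonzero terms. So Proposition 2.3 gives $D_q(p)\le m\Lambda_q(p)$. For $p^{\otimes n}$ we have $m\le(n+1)^S$, and therefore
$$(n+1)^{-S}D_q(p)^n\le D(p^{\otimes n})\le D_q(p)^n.\qquad∎$$

In particular, $1\le D(p)\le|\operatorname{supp}p|$.

**Lemma 4.2.** *Let $0<q<\infty$. Then $D$ is continuous on each $\Delta_n^\circ$. If the partition is sharp, then*
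$$D\bigl(u_N\circ(p^1,\dots,p^N)\bigr)\ge N\min_jD(p^j)$$
*for all distributions $p^1,\dots,p^N$.*

*Proof.* The inequality $A\le G$ says that $D^t/t$ (or $\log D$, if $t=0$) is concave. This gives the continuity.

Put $d=\min_jD(p^j)$. We may assume that each $p^j$ has full support. Consider the segment from $p^j$ to the point mass at one of its largest coordinates. The function $D$ is continuous on this segment; at the point mass, this is because $1\le D\le D_q$. So the segment contains a point $r^j$ with $D(r^j)=d$.

Each $r^j$ majorizes $p^j$. Hence by Lemma 2.5 and sharpness,
$$D\bigl(u_N\circ(p^1,\dots,p^N)\bigr)\ge D\bigl(u_N\circ(r^1,\dots,r^N)\bigr)=Nd.\qquad∎$$

**Theorem 4.3.** *The following are equivalent:*

*(i) the partition is sharp;*

*(ii) $D(p\otimes p')=D(p)D(p')$ for all $p$ and $p'$;*

*(iii) $D=D_q$.*

*Proof.* Condition (iii) implies the other two by (2). Condition (ii) implies (iii) by Proposition 4.1.

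Assume (i). If $q$ is $0$ or $\infty$ then $\Lambda_q=D_q$, and there is nothing to prove. Let $0<q<\infty$ and $p\in\Delta_S^\circ$. We have to show that $D(p)\ge D_q(p)$.

The idea is to cut many copies of $p$ into uniform pieces, and then add extra species to make the pieces equally large and almost equally diverse. The extra species are chosen so that their effect on the whole can be calculated.

**Case 1: $t\ne0$.** Let $r\in\Delta_S^\circ$ be rational, say $r_i=n_i/N$. Choose $\varepsilon\in(0,1)$ such that each $\varepsilon_i=\varepsilon p_i/r_i$ is less than $1$. Let $k$ be a common multiple of the $n_i$, let $m\ge1$ be an integer, and put $y=Nm/k$.

Form $N$ isolated subcommunities of equal size, of which $n_i$ are copies of
$$(\varepsilon_i,1-\varepsilon_i)\circ(u_{k/n_i},u_m).$$
Let $G$ be the diversity of the pool. Applying $A\le G$ within each subcommunity, and then Lemma 4.2, gives
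$$G\ge k\min_iM_t\bigl((\varepsilon_i,1-\varepsilon_i),(1/r_i,\,y)\bigr).$$

For each $i$, the copies of $u_{k/n_i}$ contribute $k$ species to the pool, each of abundance $\varepsilon p_i/k$. So up to permutation, the pool is $(\varepsilon,1-\varepsilon)\circ(u_k\otimes p,\pi)$ for some $\pi\in\Delta_{Nm}$. Let $\delta>0$, and apply Lemma 3.3 to these two parts with $x=(kD(p),Nm/\delta)$. Since $D(\pi)\le Nm$, we obtain
$$G\le(1+\delta)\,k\,M_t\bigl((\varepsilon,1-\varepsilon),(D(p),\,y/\delta)\bigr).$$

By varying $k$ and $m$, we can make $y$ arbitrarily large or small. Let $y^t\to0$ in the two bounds on $G/k$, and then let $\delta\to0$. The result is $\min_i\varepsilon_i^{1/t}/r_i\le\varepsilon^{1/t}D(p)$, or equivalently,
$$D(p)\ge\min_i\bigl(p_ir_i^{-1/q}\bigr)^{1/t}.$$
As $r$ tends to the distribution proportional to $p^q$, the right-hand side tends to $D_q(p)$.

**Case 2: $t=0$.** By continuity, we may assume that $p_i=n_i/N$ for integers $n_i$. Let $k$ be a common multiple of the $n_i$. Let $\ell\ge2$ be an integer, and put $\eta=1/\ell$ and $m_i=n_i^{\ell-1}$.

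Form $N$ isolated subcommunities of equal size, of which $n_i$ are copies of $(1-\eta,\eta)\circ(u_{k/n_i},u_{m_i})$. Each has diversity at least $(k/n_i)^{1-\eta}m_i^\eta=k^{1-\eta}$. So $G\ge Nk^{1-\eta}$ by Lemma 4.2.

Up to permutation, the pool is $(1-\eta,\eta)\circ(u_k\otimes p,\pi)$, where $\pi$ is an equal mixture of $N$ uniform communities. The inequality $B\le N$ gives $D(\pi)\le N\prod_im_i^{p_i}$. Lemma 3.3, with $x=(kD(p)/(1-\eta),\,D(\pi)/\eta)$, then gives
$$Nk^{1-\eta}\le G\le\Bigl(\frac{kD(p)}{1-\eta}\Bigr)^{1-\eta}\Bigl(\frac N\eta\Bigr)^{\eta}\prod_in_i^{(1-\eta)p_i}.$$
Cancel $k^{1-\eta}$ and let $\ell\to\infty$. We obtain $D(p)\ge\prod_i(N/n_i)^{p_i}=D_1(p)$. ∎

Theorem 1.6 follows from Theorem 1.5, Proposition 2.3 and Theorem 4.3.

**Remark 4.4.** The characterization of the Hill numbers in Theorem 7.4.3 of [15] assumes continuity in positive probabilities. It also assumes that the diversity of any group of isolated communities is an increasing function of their diversities, for given sizes. Sharpness concerns only groups of equal size and equal diversity, and the partition supplies the rest. It also excludes the negative orders.

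We can now isolate the requirement that makes Shannon's case unique. This gives a version of Jost's conclusion [14] for arbitrary diversity measures and averages.

**Corollary 4.5.** *For a partition $(D,M)$, the following are equivalent:*

*(i) $B=N$ whenever the subcommunities are isolated and of equal size;*

*(ii) $D=D_1$ and $M=M_0$.*

*Proof.* Given (ii), equation (2) shows that $B=D_1(w)$ for isolated subcommunities.

Given (i), the partition is sharp, so it is $(D_q,M_{1/q-1})$ for some $q$. Apply (i) to isolated subcommunities $u_1$ and $u_2$. By (2),
$$M_{1-q}(u_2,(1,2))=M_{1/q-1}(u_2,(1,2)).$$
Hence $1-q=1/q-1$, which forces $q=1$. ∎

## 5. Partitioning with species similarity

From now on, a **similarity matrix** is a symmetric matrix $Z$ with entries in $[0,1]$ and with $1$s on the diagonal. The Leinster–Cobbold measures [16] are
$$D_q^Z(p)=M_{1-q}(p,1/Zp)=\sigma_q(p,v(p)).$$
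Here $v(p)=p/Zp$ is the vector of species values of [15], Section 7.1, taken to be $0$ outside $\operatorname{supp}p$. Its coordinates lie in $[0,1]$.

Call $p$ **invariant** if the ordinariness $(Zp)_i$ has the same value $c$ for all $i\in\operatorname{supp}p$. In that case $D_q^Z(p)=1/c$ for all $q$, and we call $1/c$ the **standard value** of $p$.

We will use the maximum diversity theorem ([17]; [15], Theorem 6.3.2). It states that $D_{\max}(Z)=\sup_pD_q^Z(p)$ is independent of $q\in[0,\infty]$, and that some distribution attains it for all $q$ at once. Such a distribution is called **maximizing**.

**Example 5.1.** Place four species in a cycle, with similarity $1$ between neighbours and $0$ between opposites. The distributions $(\frac12,0,\frac12,0)$ and $(0,\frac12,0,\frac12)$ are invariant, with standard value $2$. Their equal mixture $u_4$ is invariant, with standard value $4/3$. So for this $Z$, the measure $D_q^Z$ has alpha greater than gamma, for every $q$ and every consistent average.

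We therefore need different measures. Lemma 2.2 suggests where to look.

**Definition 5.2.** For an $S\times S$ similarity matrix $Z$, put
$$C(Z)=\{f\in[0,\infty)^S: f\cdot v(x)\le1\text{ for all }x\in\Delta_S\}.$$
For $q\in[0,\infty]$ and $t=1/q-1$, define $E_q^Z$ by
$$1/E_q^Z(p)=\max_{f\in C(Z)}M_{-t}(p,f).$$

The set $C(Z)$ is closed and convex, and $\Delta_S\subseteq C(Z)\subseteq[0,1]^S$. It has a second description.

**Lemma 5.3.** *A vector $f\ge0$ belongs to $C(Z)$ if and only if*
$$\Bigl(\sum_i\sqrt{f_i}\,x_i\Bigr)^2\le x^{\mathrm T}Zx\quad\text{for all }x\in[0,\infty)^S.\tag{4}$$

*Proof.* Let $x\in\Delta_S$, and put $s=f\cdot v(x)$. By the Cauchy–Schwarz inequality, the left-hand side of (4) is at most $s\cdot x^{\mathrm T}Zx$. So $f\in C(Z)$ implies (4).

Conversely, put $y_i=\sqrt{f_i}/(Zx)_i$ on $\operatorname{supp}x$ and $y_i=0$ elsewhere. Apply (4) to the vector $xy$. Since $Z$ is symmetric and nonnegative,
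$$s^2\le\sum_{i,j}Z_{ij}x_ix_jy_iy_j\le\sum_{i,j}Z_{ij}x_ix_j\frac{y_i^2+y_j^2}2=\sum_ix_iy_i^2(Zx)_i=s.$$
Hence $s\le1$. ∎

For a map $\theta\colon\{1,\dots,R\}\to\{1,\dots,S\}$, write $\theta p$ for the pushforward of $p\in\Delta_R$, and put $(Z\theta)_{ij}=Z_{\theta(i),\theta(j)}$.

**Theorem 5.4.** *Let $q\in[0,\infty]$, and let $Z$ be a similarity matrix.*

*(i) (Partition) With $E_q^Z$ as the measure and $M_{1/q-1}$ as the average, $1\le B\le N$ for every metacommunity.*

*(ii) (Range) $D_q^Z\le E_q^Z\le D_q$. In particular, $E_q^I=D_q$. Moreover, $E_q^Z(p)$ is decreasing in $q$ and in the entries of $Z$.*

*(iii) (Naturality) $E_q^{Z\theta}(p)=E_q^Z(\theta p)$ for all $\theta$ and $p$.*

*(iv) (Chain rule) If $Z$ is a block sum $Z^1\oplus\dots\oplus Z^N$, then*
$$E_q^Z\bigl(w\circ(p^1,\dots,p^N)\bigr)=\sigma_q\bigl(w,(E_q^{Z^j}(p^j))_j\bigr).$$

*(v) (Maximum diversity) $\max_pE_q^Z(p)=D_{\max}(Z)$, and every maximizing distribution attains this maximum.*

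As in Section 6.2 of [15], part (iii) contains symmetry, absence-invariance and the identical species property. Part (iv) contains modularity and replication.

*Proof.* Part (i) is Lemma 2.2.

For (ii), let $x\in\Delta_S$ with $\operatorname{supp}x\supseteq\operatorname{supp}p$. For $f\in C(Z)$, the coordinates of $fv(x)$ sum to at most $1$. So Lemma 2.1 gives $M_{-t}(p,f)\le1/\sigma_q(p,v(x))$, and therefore
$$E_q^Z(p)\ge\sigma_q(p,v(x)).\tag{5}$$
Taking $x=p$ gives the lower bound. The upper bound holds because $\Delta_S\subseteq C(Z)$. Monotonicity in $q$ holds because $-t$ increases with $q$, and monotonicity in $Z$ follows from Lemma 5.3.

For (iii), we use Lemma 5.3 and the identity $x^{\mathrm T}(Z\theta)x=(\theta x)^{\mathrm T}Z(\theta x)$. If $f\in C(Z)$ then $f\circ\theta\in C(Z\theta)$, which gives $E_q^{Z\theta}(p)\le E_q^Z(\theta p)$.

Conversely, let $h\in C(Z\theta)$. Let $f_j$ be the maximum of $h$ on $\theta^{-1}(j)$, or $0$ if that fibre is empty. To check (4) for $f$, we may assume that $x$ vanishes outside the image of $\theta$, since $Z$ is nonnegative. Move each $x_j$ to a point of $\theta^{-1}(j)$ where $h$ is greatest, and apply (4) for $h$. This shows that $f\in C(Z)$. Since $f\circ\theta\ge h$, the opposite inequality follows.

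For (iv), the restriction of $v(x)$ to a block is either $0$ or the value vector of the normalized restriction of $x$. Hence $C(Z)$ consists of the vectors $r_1f^1\oplus\dots\oplus r_Nf^N$ with $r\in\Delta_N$ and $f^j\in C(Z^j)$. Write $e_j=E_q^{Z^j}(p^j)$. Using (1) and maximizing over the $f^j$ first, we are left with $\max_rM_{-t}(w,r/e)$. By Lemma 2.1, this is $1/\sigma_q(w,e)$.

For (v), put $c=1/D_{\max}(Z)$. The case $q=2$ of the maximum diversity theorem gives $c=\min_{x\in\Delta_S}x^{\mathrm T}Zx$. So $(c,\dots,c)\in C(Z)$ by Lemma 5.3, giving $E_q^Z\le D_{\max}(Z)$. By (ii), equality holds at every maximizing distribution. ∎

**Remark 5.5.** At $q=1$, the construction in Lemma 2.2 is the entropy of a convex corner, due to Csiszár, Körner, Lovász, Marton and Simonyi [9]. Vrana [24] relates such entropies on graphs to inequalities like those in (i). Bavaud [5] gives a different concave similarity-sensitive entropy. For positive semidefinite $Z$, the function $\log E_1^Z$ is closely related to the Sinkhorn negentropy of Feydy et al. [11].

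## 6. Characterization of the similarity-sensitive measures

Example 5.1 shows that on arbitrary similarity matrices, no measure can both take the standard values and admit a partition. The conflict disappears for positive semidefinite matrices. These include the matrices $(e^{-d(i,j)})$ of all finite ultrametric spaces and all finite subsets of Euclidean space ([15], Section 6.5).

**Theorem 6.1.** *Let $F$ assign a positive number $F^Z(p)$ to each positive semidefinite similarity matrix $Z$ and each distribution $p$ on its species. Let $M$ be an average. The following are equivalent:*

*(i) $F$ and $M$ have these four properties:*

- *(a) $F^{Z\theta}(p)=F^Z(\theta p)$ for all $Z$, $\theta$ and $p$;*
- *(b) $F^{Z\otimes Z'}(p\otimes p')=F^Z(p)F^{Z'}(p')$ for all $Z$, $Z'$, $p$ and $p'$;*
- *(c) $F^Z(p)$ is the standard value whenever $p$ is invariant;*
- *(d) for every $Z$, the measure $F^Z$ and the average $M$ give $1\le B\le N$ for every metacommunity;*

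*(ii) $F=E_q$ and $M=M_{1/q-1}$ for some $q\in[0,\infty]$.*

We first verify (c) and (b) for $E_q$.

**Lemma 6.2.** *Let $Z$ be positive semidefinite. Then $E_2^Z=D_2^Z$, and $E_q^Z(p)$ is the standard value for every $q$ and every invariant $p$.*

*Proof.* Put $f_i=(Zp)_i^2/p^{\mathrm T}Zp$. The Cauchy–Schwarz inequality for the form $Z$ shows that $f$ satisfies (4).

We have $M_{1/2}(p,f)=p^{\mathrm T}Zp$, so $E_2^Z(p)\le D_2^Z(p)$. If $p$ is invariant with ordinariness $c$, then $f=c$ on $\operatorname{supp}p$, so $E_q^Z(p)\le1/c$. Theorem 5.4(ii) gives the opposite inequalities. ∎

The next proof uses the minimax theorem [22] in the following form. For a bi-affine function on $K\times V$, where $K$ and $V$ are nonempty convex subsets of Euclidean spaces and $V$ is compact, $\inf_K\max_V=\max_V\inf_K$.

**Lemma 6.3.** *If $Z$ and $Z'$ are positive semidefinite, then*
$$E_q^{Z\otimes Z'}(p\otimes p')=E_q^Z(p)\,E_q^{Z'}(p').$$

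*Proof.* Write $Z_{ij}=\langle z_i,z_j\rangle$ for vectors $z_i$ in a Euclidean space. Condition (4) says that
$$\min_{x\in\Delta_S}\ \max_{\|\xi\|\le1}\ \sum_ix_i\bigl(\langle\xi,z_i\rangle-\sqrt{f_i}\bigr)\ge0.$$
By minimax, $f\in C(Z)$ if and only if some $\xi$ in the unit ball satisfies $\langle\xi,z_i\rangle\ge\sqrt{f_i}$ for all $i$. Taking tensor products of such vectors shows that $f\otimes f'\in C(Z\otimes Z')$ whenever $f\in C(Z)$ and $f'\in C(Z')$. Since power means are multiplicative, this proves the inequality $\le$.

For the converse, write $e=E_q^Z(p)$, and let $V$ be the closed convex hull of the vectors $v(x)$. Since $-t\le1$, the function $M_{-t}(p,-)$ is concave, by Minkowski's inequality [6]. So the set
$$K=\{f\ge0:e\,M_{-t}(p,f)>1\}$$
is convex. It is disjoint from $C(Z)$, so $\max_{v\in V}f\cdot v>1$ for all $f\in K$. By minimax, some $v\in V$ has $f\cdot v\ge1$ for all $f\in K$. By homogeneity,
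$$e\,M_{-t}(p,f)\le f\cdot v\quad\text{for all }f\ge0.$$

Choose $e'$ and $v'$ similarly for $Z'$ and $p'$, and let $h\in C(Z\otimes Z')$. Since $v(x)\otimes v(x')=v(x\otimes x')$, we have $h\cdot(v\otimes v')\le1$. Write $h_i$ for the $i$th row of $h$. Then by (1),
$$ee'M_{-t}(p\otimes p',h)=e\,M_{-t}\bigl(p,(e'M_{-t}(p',h_i))_i\bigr)\le\sum_iv_i\,(h_i\cdot v')\le1.$$
This proves the inequality $\ge$. ∎

*Proof of Theorem 6.1.* Condition (ii) implies (i), by Theorem 5.4 and the last two lemmas.

Assume (i). By (a), (b) and (c), the functions $F^I$ form a diversity measure. By (d) and Theorem 1.5, $M=M_{1/q-1}$ for some $q\in[0,\infty]$.

Fix $Z$ and $p\in\Delta_S$. The distribution $p^{\otimes n}$ is pooled from the uniform distributions on at most $(n+1)^S$ type classes. Each of these is invariant for $Z^{\otimes n}$, since permuting positions preserves $Z^{\otimes n}$ and acts transitively on the class. So $F$ and $E_q$ give this metacommunity the same alpha-diversity $A$.

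Its two gamma-diversities are $F^Z(p)^n$ and $E_q^Z(p)^n$, and both lie between $A$ and $(n+1)^SA$. Taking $n$th roots and letting $n\to\infty$ gives $F^Z(p)=E_q^Z(p)$. ∎

**Corollary 6.4.** *Let $q\in[0,\infty]$. The following are equivalent:*

*(i) there is an average with which $D_q^Z$ satisfies $1\le B\le N$ for all positive semidefinite similarity matrices $Z$ and all metacommunities;*

*(ii) $q=2$.*

*Proof.* If $q=2$, use $M_{-1/2}$, by Lemma 6.2 and Theorem 5.4(i).

Now assume (i). The measures $D_q^Z$ are natural ([15], Section 6.2), are multiplicative since power means are, and take the standard values. So by Theorem 6.1, $D_q^Z=E_{q'}^Z$ for some $q'$ and all positive semidefinite $Z$. Taking $Z=I$ gives $q'=q$. By (5), for every $p$ of full support, the function $x\mapsto\sigma_q(p,v(x))$ on $\Delta_S^\circ$ is then maximized at $x=p$.

Take two species with similarity $z\in(0,1)$, and let $p_1>p_2>0$. Then $(Zp)_1>(Zp)_2$. In terms of $s=\log(x_1/x_2)$,
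$$v(x)=\Bigl(\frac1{1+ze^{-s}},\ \frac1{1+ze^{s}}\Bigr).$$
At $x=p$, the derivatives of $\log v_1$ and $\log v_2$ with respect to $s$ are $zp_2/(Zp)_1$ and $-zp_1/(Zp)_2$.

If $q=\infty$, then $\sigma_q(p,v(x))=v_1(x)/p_1$ near $x=p$. This is strictly increasing in $s$, a contradiction.

If $q<\infty$, the derivative of $\log\sigma_q(p,v(x))$ at $x=p$ is the mean of the two derivatives above, with weights proportional to $p_i(Zp)_i^{q-1}$. It is therefore a positive multiple of
$$(Zp)_1^{q-2}-(Zp)_2^{q-2},$$
which vanishes only when $q=2$. ∎
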